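\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Decentralized Heterogeneous Bandits on Arbitrary Random Graphs:\\ Minimax Regret and the Price of an Unknown Graph Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ clients with heterogeneous rewards who seek the arm with the best network-wide mean while communicating over a fresh random graph in each round. We determine the minimax regret, up to logarithmic factors, for \emph{every} graph law. Edges may be arbitrarily dependent and no connectivity is assumed. The answer is the cumulative value of a convex program that measures how well the clients one has heard from serve as a survey of the whole network. It can be polynomially smaller than the time that information needs to cross the network. We then determine the value of knowing the graph law. One algorithm that does not know it is within a factor $\tilde O(M^{1/4})$ of the minimax regret on all laws, and no algorithm achieves a smaller exponent. For laws invariant under relabeling, such as Erd\H{o}s--R\'enyi graphs of any density and uniform connected graphs, only logarithmic factors are lost. When such graphs are connected, the worst possible network cost per client is of order $M^{1/4}$ up to logarithms, for a fixed number of arms. For a fixed number of arms, the characterization also extends to graph sequences with arbitrary dependence over time.
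\end{abstract}

\section{Introduction}

In a Multi-armed Bandit (MAB), a player repeatedly chooses one of $K$ arms, sees only the reward of that arm, and is judged by the regret against the best arm over $T$ rounds \citep{auer2002a,auer2002b}. In the decentralized multi-agent version, $M$ clients play at once and talk to their neighbors in a graph. With homogeneous rewards, communication only accelerates what each client could do alone \citep{martinez2019}. With heterogeneous rewards, the value of an arm is the average of its $M$ local means, and no client can learn it alone \citep{zhu2021}. The network is then part of the statistical problem.

Early work on the heterogeneous problem used fixed or periodically connected graphs and doubly stochastic weights \citep{zhu2021,zhu2023}. \citet{xu2023a} proposed to treat graphs like rewards, as independent samples from a distribution. They studied dense Erd\H{o}s--R\'enyi (E-R) graphs and uniformly random connected graphs, whose edges are dependent. Their algorithm dispenses with doubly stochastic weights, estimates edge frequencies in a burn-in period, and is told nothing about the network except $M$. Later papers treated E-R graphs over a base graph \citep{liu2025}, stochastic block models \citep{xu2025} and graphs with heavy-tailed degrees \citep{wang2025}. All three models have independent edges. The lower bounds of \citet{xu2023b} and \citet{liu2025} for stochastic rewards on random graphs are those of the centralized problem and do not depend on the graph law.

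This leaves two basic questions. \emph{Which property of a random graph determines the regret? And is it really enough to know $M$, or does knowledge of the graph law matter?} The natural guesses are that the regret is governed by the time needed to flood the network, and that the law is irrelevant because flooding does not use it.

Both guesses fail once edges are dependent. Suppose each graph is a star with a uniformly random center. For about $\sqrt M$ rounds a typical client hears only from the past centers, a vanishing part of the network. However, these centers form a random sample, and after $t$ rounds they reveal the global means to accuracy $t^{-1/2}$. The regret accumulated while waiting for the flood is thus about $M^{1/4}$ rather than $M^{1/2}$. If the center is not uniform, the sample must be reweighted, and this requires the law.

We show that this survey-sampling view gives the answer in general. We define a \emph{survey cost} $\Gamma_T$ and prove the following.
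\begin{enumerate}
\item For every graph law and all $M,K,T$, the minimax regret equals $\Gamma_T$ up to logarithmic factors (Theorem~\ref{th:main}).
\item Not knowing the law costs a factor $M^{1/4}$ in the worst case, up to logarithmic factors (Theorem~\ref{th:unknown}).
\item For laws invariant under relabeling, which include both models of \citet{xu2023a}, knowing $M$ is enough. Among such laws on connected graphs, the random star is the worst up to logarithmic factors when $K\le M$ and $T\ge\sqrt M$ (Theorem~\ref{th:sym}).
\item For fixed $K$, a version of $\Gamma_T$ characterizes the minimax regret of every graph process, including Markov chains and deterministic sequences (Theorem~\ref{th:process}).
\end{enumerate}

Our convex program builds on that of \citet{chen2020} for estimating a mean from one noiseless random sample. Its use on networks rests on two structural results about i.i.d.\ graphs. First, although different clients can be fooled by different instances, a logarithmic amount of extra relaying makes the average of their individual worst cases comparable to a single common worst case. Second, once surveys are accurate to order $M^{-1/4}$, flooding is about to finish, whatever the law.

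Section~2 gives the model and the algorithm, and Section~3 states the results. Complete proofs are in Appendix~B.

\section{Problem Formulation and Methodologies}

\subsection{Problem Formulation}

Let $M,K,T\ge2$ and $V=\{1,\dots,M\}$. In round $t$, client $m$ pulls an arm $a_m^t$ and observes its reward. It then exchanges messages with its neighbors in an undirected graph $G_t$ on $V$. Messages are unrestricted and travel one hop per round. The reward $r_i^m(t)$ of arm $i$ at client $m$ has a fixed distribution with mean $\mu_i^m$. All rewards are independent of one another and of the graphs. Unless stated otherwise, $G_1,G_2,\dots$ are i.i.d.\ with an arbitrary law $P$.

The global means, the gaps and the regret per client are
\[
\mu_i=\frac1M\sum_{m}\mu_i^m,\qquad \Delta_i=\max_k\mu_k-\mu_i,\qquad
R_T=\frac1M\sum_{m=1}^M\sum_{t=1}^T\E\,\Delta_{a_m^t}.
\]
This is the regret of \citet{wang2025} and, up to the factor $M$, of \citet{liu2025}.\footnote{The formula of \citet{xu2023a} credits client $m$ with its local mean $\mu^m_{a_m^t}$. The two versions agree when all clients pull the same arm. The local version can be kept at $O(\sqrt{KT})$ without any communication, and our lower bounds are not claimed for it.} The minimax regret $R_T^*(P)$ is the infimum over algorithms of the supremum of $R_T$ over reward distributions on $[0,1]$. These algorithms may depend on $M,K,T,P$ and may share a random seed. Throughout, $c$ and $C$ are positive absolute constants, and
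\[
\Lambda=\ln(MKT),\qquad L=\lceil40\Lambda\rceil .
\]

\paragraph{Who hears from whom}
Let $S_m(a,b]$ be the set of clients whose messages can reach $m$ through $G_{a+1},\dots,G_b$. Formally, $S_m(b,b]=\{m\}$, and $S_m(a-1,b]$ consists of $S_m(a,b]$ and its neighbors in $G_a$. Write $S_m(t)=S_m(0,t]$. The expected fraction of the network not yet heard from is
\[
\beta(t)=\frac1{M^2}\sum_{m,j}\PP\big(j\notin S_m(t)\big).
\]

\paragraph{The survey cost}
Let $u=\one/M\in\R^M$ and $\cC=\{\Sigma\succeq0:\Sigma_{jj}\le1\text{ for all }j\}$. Write $\|a\|_\Sigma^2=a^\top\Sigma a$, and let $\R^S$ be the vectors supported on $S\subseteq V$. For $\nu\ge0$ define
\[
q_\nu(\Sigma,w)=\|w-u\|_\Sigma^2+\nu\|w\|^2,\qquad
\sigma_\nu(\Sigma,S)^2=\min_{w\in\R^S}q_\nu(\Sigma,w).
\]
If the local values are centered with covariance $\Sigma$, and those in $S$ are observed with noise variance $\nu$, then $\sigma_\nu(\Sigma,S)$ is the root mean square error of the best linear estimate of their network average. We set
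\begin{equation}\label{eq:gamma}
\gamma_\nu(t)=\max_{\Sigma\in\cC}\frac1M\sum_m\E\,\sigma_\nu(\Sigma,S_m(t)),\qquad
\gamma(t)=\gamma_{K/t}(t),\qquad \Gamma_T=\sum_{t=0}^{T-1}\gamma(t),
\end{equation}
with $\gamma(0)=1$. The objective is concave and upper semicontinuous in $\Sigma$, so the maximum is attained.

\subsection{Algorithms}

\subsubsection{Weight Generation}

Fix a scale $\tau\ge1$ and let $\nu=K/\tau$. A \emph{weight rule} assigns to each client $m$ and set $S\ni m$ a vector $w\in\R^S$ and a radius $\rho>0$. It is \emph{valid} if, for all $m$ and $\tau$,
\begin{equation}\label{eq:valid}
\E\big[q_\nu(\Sigma,w)/\rho^2\big]\le1\quad\text{for all }\Sigma\in\cC,\qquad\text{where }S=S_m(L\tau).
\end{equation}
We use three rules.

\paragraph{Calibrated weights} Client $m$ chooses the family $(w_S)_S$ that minimizes $\max_{\Sigma\in\cC}\E\,q_\nu(\Sigma,w_{S_m(L\tau)})$, and lets $\rho^2$ be the minimum. This rule uses $P$ and is valid by definition.

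\paragraph{Census weights} Take $w=\one_S/M$ and $\rho=1-|S|/M+\sqrt{\nu/M}$. This rule does not use $P$. It is valid for every law, because $q_\nu(\Sigma,w)\le(1-|S|/M)^2+\nu/M$.

\paragraph{Poll weights} With $s=|S|$, take $w=\one_S/s$ and $\rho^2=7(1/s-1/M)+\nu/s$. If this gives $\rho>1$, take $w=0$ and $\rho=1$ instead. This rule does not use $P$. Lemma~\ref{le:sym} shows that it is valid for laws invariant under relabeling.

\subsubsection{Main Algorithm}

Algorithm~\ref{alg} is a successive elimination scheme \citep{evendar2006} with doubling scales. Each stage runs $L$ independent surveys and takes medians. Every record carries the sender's active set, so a client never needs data on an arm that the sender has stopped sampling.

\begin{algorithm}[h]
\caption{Survey Elimination, at client $m$}\label{alg}
Initialization: a weight rule is given; $\mathcal A_m=\{1,\dots,K\}$\;
\For{stages $\tau=1,2,4,\dots$, until round $T$}{
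\For{trials $l=1,\dots,L$}{
\textbf{Sampling} ($\tau$ rounds): draw a uniform arm $I_m^t\in\{1,\dots,K\}$; pull it if it is in $\mathcal A_m$, and otherwise pull any arm of $\mathcal A_m$\;
For $i\in\mathcal A_m$ let $y_i^m=\frac K\tau\sum_t\one\{I_m^t=i\}\,r_i^m(t)$, summed over these rounds\;
Form the record $(m,\mathcal A_m,(y_i^m)_{i\in\mathcal A_m})$\;
\textbf{Transmission} ($L\tau$ rounds): pull any arm of $\mathcal A_m$; send all known records of this trial to all neighbors\;
Let $S$ be the authors of the known records, and get $(w^{(l)},\rho^{(l)})$ from the rule\;
}
\textbf{Update}: let $\mathcal A'$ be the intersection of the active sets in all known records of this stage\;
For $i\in\mathcal A'$ let $\tilde\mu_i$ be a median, over the trials, of $\sum_jw_j^{(l)}y_i^j$\;
Let $F=\frac{16}{L}\sum_l\rho^{(l)}$\;
If $\mathcal A'\ne\emptyset$, set $\mathcal A_m=\{i\in\mathcal A':\tilde\mu_i\ge\max_{k\in\mathcal A'}\tilde\mu_k-2F\}$\;
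}
\end{algorithm}

\section{Regret Analyses}

\subsection{Model Assumptions}

\paragraph{Rewards} All lower bounds use rewards in $[0,1]$. The guarantees for Algorithm~\ref{alg} need only $\E[r_i^m(t)^2]\le1$. After scaling, they cover sub-Gaussian and sub-exponential rewards with bounded means.

\paragraph{Graphs} A law is \emph{symmetric} if it is invariant under all permutations of $V$. Examples are E-R graphs with any edge probability, uniform connected graphs, and the \emph{random star}, whose center is uniform on $V$. Table~\ref{tb} lists the settings.

\begin{table}[h]
\centering
\caption{Settings and results, up to logarithmic factors}\label{tb}
\begin{tabular}{llll}
\toprule
Graphs & Law known & Regret & Theorem\\
\midrule
i.i.d., any law & yes & $\Gamma_T$ & \ref{th:main}\\
i.i.d., any law & no & at most $M^{1/4}\Gamma_T$, tight in the worst case & \ref{th:unknown}\\
i.i.d., symmetric & no & $\Gamma_T$ & \ref{th:sym}\\
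any process, fixed $K$ & yes & $\bar\Gamma_T$ & \ref{th:process}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Regret Analyses}

We begin with the characterization.

\begin{theorem}\label{th:main}
For every graph law $P$ and all $M,K,T\ge2$,
\[
c\,\Lambda^{-5/2}\,\Gamma_T\ \le\ R_T^*(P)\ \le\ C\,\Lambda^2\,\Gamma_T .
\]
Algorithm~\ref{alg} with calibrated weights attains the upper bound.
\end{theorem}
\begin{proof}[Proof Sketch]
For the lower bound, we split a Gaussian vector with the worst covariance $\Sigma$ into a component that carries the network average and a remainder with average zero. Each arm receives an independent remainder, and one random arm is shifted along the first component. The information about the shift is concave in the numbers of pulls, so adaptive sampling gains nothing on average over the arms. For the upper bound, each client needs a confidence interval that is valid on all instances, whereas (\ref{eq:gamma}) controls only an average over clients. We bridge this gap by showing that, outside one small set, every client quickly hears from a client with an accurate survey, for each $\Sigma$.
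\end{proof}

\begin{remark}[\textbf{The network cost is additive}]
For $\nu\le1$ we have $q_\nu(\Sigma,w)\le4q_0(\frac{\Sigma+I}2,w)+2\nu/M$. Hence $\gamma(t)\le2\gamma_0(t)+\sqrt{2K/(Mt)}$ for $t\ge K$. Together with $\gamma(t)\ge\gamma_0(t)$ and (\ref{eq:basic}) below, this shows that $\Gamma_T$ is of order
\[
\min\{T,\sqrt{KT/M}\}+\sum_{t=1}^{T-1}\gamma_0(t)
\]
up to an additive $O(K)$. The first term is the centralized rate. The second involves only the graphs.
\end{remark}

Next we remove the knowledge of $P$.

\begin{theorem}\label{th:unknown}
(a) For every law $P$, Algorithm~\ref{alg} with census weights satisfies
\[
R_T\le C\Lambda^4M^{1/4}\,\Gamma_T,\qquad\text{and hence}\qquad R_T\le C\Lambda^{13/2}M^{1/4}\,R_T^*(P).
\]
(b) Let $M\ge16$ and $T\ge K\sqrt M$. For every algorithm that depends only on $M,K,T$, there are a law $P$ and rewards in $\{0,1\}$ such that
\[
R_T\ge T/40,\qquad\text{while}\qquad R_T^*(P)\le C\Lambda^2M^{-1/4}\,T .
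\]
\end{theorem}
\begin{proof}[Proof Sketch]
Census weights pay $\sum_t\beta(t)$, so for (a) we compare flooding with surveying. By time reversal, the set that $j$ informs is as good a survey as the set that $j$ hears from. Two independent surveys with error at most $cM^{-1/4}$ are likely to intersect, and an intersection is a path from $j$ to $m$. For (b) we use stars whose centers favor a hidden quarter of the clients. Until a center repeats, the minority and the majority look alike.
\end{proof}

\begin{remark}[\textbf{A burn-in period cannot help}]
The proof of (b) allows each client to see all past graphs in full. The loss therefore cannot be avoided by estimating the law.
\end{remark}

Symmetry removes this loss and makes the survey cost explicit.

\begin{theorem}\label{th:sym}
Let $P$ be symmetric and let $s_t=|S_1(t)|$.

(a) Algorithm~\ref{alg} with poll weights satisfies $R_T\le C\Lambda^2\Gamma_T$. Moreover, for $t\ge1$,
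\[
\tfrac12\,\phi(t)\le\gamma(t)\le\sqrt7\,\phi(t),\qquad
\phi(t)=\E\min\Big\{1,\sqrt{\tfrac1{s_t}-\tfrac1M+\tfrac{K}{t\,s_t}}\Big\}.
\]
(b) Let $\Psi=\sqrt{KT/M}+M^{1/4}+\sqrt K$. If $G_1$ is almost surely connected, the same algorithm satisfies $R_T\le C\Lambda^3\Psi$. For the random star, $R_T^*(P)\ge c\Lambda^{-5/2}\Psi$ whenever $K\le M$ and $T\ge\sqrt M$.
\end{theorem}
\begin{proof}[Proof Sketch]
Given its size, $S_m(t)\setminus\{m\}$ is a simple random sample, which gives (a). Connectivity adds at least one client per round. The noiseless survey error thus reaches order $M^{-1/4}$ after $O(\sqrt M)$ rounds, and flooding follows.
\end{proof}

\begin{remark}[\textbf{Comparison with previous work}]
For E-R graphs with link probability $p$ over a base graph with algebraic connectivity $\lambda$, the network term of \citet{liu2025} is $\tilde O(M/(p\lambda)+KM/p)$ per client. Theorem~\ref{th:main} is optimal up to logarithms on each such law, and also on laws with dependent edges. The random star separates three approaches. Doubly stochastic gossip needs $\Omega(M)$ rounds to mix: a doubly stochastic matrix supported on a star has off-diagonal mass at most $2$, so a product of $t$ of them has trace at least $M-2t$. Flooding needs $\Omega(\sqrt M)$ rounds, by Lemma~\ref{le:basic}(v). The optimal network cost is only $\tilde\Theta(M^{1/4})$ for fixed $K$. Our gain is in the joint dependence on $P,M,K,T$. We have not optimized the powers of $\Lambda$.
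\end{remark}

Finally, let $G_1,G_2,\dots$ be any process with a known law, independent of the rewards. An example is the edge-flipping Markov chain that \citet{xu2023a} use to generate connected graphs. The age of information now matters. Let $n_{m,j}(t)$ be the largest $r\in\{1,\dots,t\}$ with $j\in S_m(r-1,t]$, or $0$ if there is none, and let $n_m(t)=(n_{m,j}(t))_j$. Define
\[
\sigma(\Sigma,n)^2=\min_w\Big\{\|w-u\|_\Sigma^2+\sum_j\frac{w_j^2}{n_j}\Big\},\qquad
\bar\gamma(t)=\max_{\Sigma\in\cC}\frac1M\sum_m\E\,\sigma\big(\Sigma,n_m(t)/K\big),
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. Let $\bar\Gamma_T=\sum_{t=0}^{T-1}\bar\gamma(t)$. Since $n_m(t)\le t\one_{S_m(t)}$, we have $\bar\gamma(t)\ge\gamma(t)$.

\begin{theorem}\label{th:process}
For every graph process independent of the rewards, the minimax regret satisfies
\[
c\,\Lambda^{-5/2}\,\bar\Gamma_T\le R_T^*\le4\sqrt K\,\bar\Gamma_T .
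\]
\end{theorem}
\begin{proof}[Proof Sketch]
The lower bound argument does not use independence of the graphs. For the upper bound we apply the minimax theorem and analyze posterior sampling with flooding. The matrix $\Sigma$ is the second moment of the prior.
\end{proof}

\subsection{Other Performance Measures}

\paragraph{Communication cost} A message of Algorithm~\ref{alg} holds at most $M$ records of $O(K)$ numbers. The lower bounds allow arbitrary messages, so they also hold under any bandwidth limit.

\paragraph{Complexity} Census and poll weights are explicit, and Algorithm~\ref{alg} needs no shared randomness. Calibrated weights solve an offline convex program with one vector per possible set $S$, and we make no claim about its running time. The upper bound of Theorem~\ref{th:process} is an existence result.

\section{Conclusions and Future Work}

The regret of heterogeneous bandits on random graphs is determined by how representative the reachable clients are. This yields the minimax regret of every graph law up to logarithmic factors. It also shows that knowledge of the law is worth a factor of up to $M^{1/4}$ in general, and only logarithmic factors under symmetry. It remains open to remove the logarithms, to attain $\Gamma_T$ with short messages, and to find the exact dependence on $K$ when the graphs are dependent over time.

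\begin{thebibliography}{99}\small
\bibitem[Auer et al.(2002a)]{auer2002a} P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 2002.
\bibitem[Auer et al.(2002b)]{auer2002b} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Computing}, 2002.
\bibitem[Avin et al.(2008)]{avin2008} C. Avin, M. Kouck\'y, Z. Lotker. How to explore a fast-changing world. \emph{ICALP}, 2008.
\bibitem[Barnea et al.(2024)]{barnea2024} I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.
\bibitem[Bercu and Touati(2008)]{bercu2008} B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 2008.
\bibitem[Brown-Cohen(2021)]{brown2021} J. Brown-Cohen. Faster algorithms and constant lower bounds for the worst-case expected error. arXiv:2112.13832.
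\bibitem[Bubeck et al.(2013)]{bubeck2013} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem[Bubeck et al.(2015)]{bubeck2015} S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem[Chen et al.(2020)]{chen2020} J. Y. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. \emph{NeurIPS}, 2020. arXiv:1911.03605.
\bibitem[Even-Dar et al.(2006)]{evendar2006} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem[Lee et al.(2023)]{lee2023} J. Lee, L. Schmid, S.-Y. Yun. Flooding with absorption: an efficient protocol for heterogeneous bandits over complex networks. arXiv:2303.05445.
\bibitem[Liu et al.(2025)]{liu2025} J. Liu, H. Qiu, L. Yang, M. Xu. Distributed multi-agent bandits over Erd\H{o}s--R\'enyi random networks. arXiv:2510.22811.
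\bibitem[Mart\'inez-Rubio et al.(2019)]{martinez2019} D. Mart\'inez-Rubio, V. Kanade, P. Rebeschini. Decentralized cooperative stochastic bandits. \emph{NeurIPS}, 2019.
\bibitem[Peng(2026)]{peng2026} Z. Peng. Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824.
\bibitem[Qiu et al.(2026)]{qiu2026} H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.
\bibitem[Russo and Van Roy(2014)]{russo2014} D. Russo, B. Van Roy. Learning to optimize via posterior sampling. \emph{Math. Oper. Res.}, 2014.
\bibitem[Sion(1958)]{sion1958} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem[Upfal(1994)]{upfal1994} E. Upfal. Tolerating a linear number of faults in networks of bounded degree. \emph{Information and Computation}, 1994.
\bibitem[Wang and Xu(2025)]{wang2025} X. Wang, M. Xu. Multi-agent multi-armed bandit with fully heavy-tailed dynamics. arXiv:2501.19239.
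\bibitem[Xu and Klabjan(2023a)]{xu2023a} M. Xu, D. Klabjan. Decentralized randomly distributed multi-agent multi-armed bandit with heterogeneous rewards. \emph{NeurIPS}, 2023. arXiv:2306.05579.
\bibitem[Xu and Klabjan(2023b)]{xu2023b} M. Xu, D. Klabjan. Regret lower bounds in multi-agent multi-armed bandit. arXiv:2308.08046.
\bibitem[Xu et al.(2025)]{xu2025} M. Xu et al. Heterogeneous multi-agent multi-armed bandits on stochastic block models. arXiv:2502.08003.
\bibitem[Zhu and Liu(2023)]{zhu2023} J. Zhu, J. Liu. Distributed multiarmed bandits. \emph{IEEE Trans. Automatic Control}, 2023.
\bibitem[Zhu et al.(2021)]{zhu2021} Z. Zhu, J. Zhu, J. Liu, Y. Liu. Federated bandit: a gossiping approach. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2021.
\end{thebibliography}

\appendix

\section{Additional Background Work}

\citet{chen2020} study the estimation of the mean of worst-case values from a random subset with a known law. Weights that depend on the observed set, and the relaxation to $\cC$, are theirs; see also \citet{brown2021}. Our calibrated weights solve their program with an added noise term. Their setting has one observer, no network and no sequential decisions.

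Flooding is used for bandits by \citet{lee2023} and \citet{peng2026}. The latter works with a uniform bound on the flooding time. Sharing eliminations among clients appears in \citet{barnea2024} and \citet{liu2025}, and medians of means appear in \citet{bubeck2013}. For adversarial losses and gossip communication, \citet{qiu2026} obtain near-minimax regret in terms of the spectral gap.

Several proof devices are borrowed. Removing a small set to restore expansion, as in Proposition~\ref{pr:core}, is in the spirit of almost-everywhere agreement \citep{upfal1994}. Averaging over a hidden best arm in Proposition~\ref{pr:lower} follows \citet{auer2002b}. Theorem~\ref{th:process} uses the Bayesian route to minimax bounds \citep{bubeck2015}, the regret decomposition of \citet{russo2014}, and a supermartingale of \citet{bercu2008}. Moving stars are a classical hard example for dynamic networks \citep{avin2008}.

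\section{Proof of results in Section 3.2}

\subsection{Lemmas and Propositions}

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[(i)] The set $S_m(a,b]$ grows with the interval. If $j\in S_m(b,b']$, then $S_j(a,b]\subseteq S_m(a,b']$. For i.i.d.\ graphs, sets over disjoint intervals are independent, and $\{l:j\in S_l(t)\}$ has the same law as $S_j(t)$.
\item[(ii)] We have $\sigma_\nu(\Sigma,S)\le1$, and $\sigma_\nu(\Sigma,S)$ is nonincreasing in $S$. The functions $\gamma$ and $\beta$ are nonincreasing, and for $1\le t\le T$,
\begin{equation}\label{eq:basic}
\frac1{\sqrt{MT}}\le\sqrt{\frac K{Mt+K}}\le\gamma(t)\le\beta(t)+\sqrt{\frac K{Mt}}.
\end{equation}
\item[(iii)] For a random set $S$,
$\inf_{(w_S)}\max_{\Sigma\in\cC}\E\,q_\nu(\Sigma,w_S)=\max_{\Sigma\in\cC}\E\,\sigma_\nu(\Sigma,S)^2$,
where $w_S\in\R^S$. The infimum is attained if $\nu>0$.
\item[(iv)] For $A\succeq0$, $\max_{\Sigma\in\cC}\tr(A\Sigma)=\min\{\sum_jd_j:\diag(d)\succeq A\}$.
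\item[(v)] Suppose the nonempty graphs among $G_1,\dots,G_t$ are stars with centers $c_1,\dots,c_N$. Then $S_m(t)\supseteq\{m,c_1,\dots,c_N\}$, with equality if these $N+1$ clients are distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $j\in S_m(a,b]$ exactly when there is a walk from $j$ to $m$ that, in each round $r\in(a,b]$, waits or crosses an edge of $G_r$. Walks can be extended by waiting, concatenated, and reversed. Reversing $G_1,\dots,G_t$ preserves their law.

(ii) The choice $w=0$ gives $\sigma_\nu\le1$, and the monotonicity claims follow from the definitions. For $\Sigma=\one\one^\top$ and $\alpha=\one^\top w$ we have $q_\nu\ge(\alpha-1)^2+\nu\alpha^2/M\ge\nu/(M+\nu)$. This gives the lower bound. The choice $w=\one_S/M$ gives the upper bound.

(iii) The objective is continuous, convex in $(w_S)$ and affine in $\Sigma$, and $\cC$ is compact and convex. So the infimum and the maximum can be exchanged \citep{sion1958}. For $\nu>0$ the objective is coercive in those $w_S$ for which $S$ has positive probability.

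(iv) This is semidefinite programming duality; both programs are strictly feasible.

(v) Go backward in time from $\{m\}$. Each star adds its center. It adds nothing else if the center was not yet in the set.
\end{proof}

\begin{lemma}\label{le:sym}
Let $S\ni m$ have size $s$, and put $v=1/s-1/M$.
\begin{enumerate}
\item[(i)] If $S\setminus\{m\}$ is a uniform $(s-1)$-subset of $V\setminus\{m\}$, then $\E\,q_\nu(\Sigma,\one_S/s)\le7v+\nu/s$ for all $\Sigma\in\cC$.
\item[(ii)] For $\Sigma_0=(I+\one\one^\top)/2$ we have $\sigma_\nu(\Sigma_0,S)\ge\frac12\min\{1,\sqrt{v+\nu/s}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\Sigma_{jl}=\langle x_j,x_l\rangle$ with $\|x_j\|\le1$, and let $\bar x$ be the average of $x_j$ over $j\ne m$. Then $\|\one_S/s-u\|_\Sigma$ is the norm of
\[
v(x_m-\bar x)+\frac1s\sum_{j\in S\setminus\{m\}}(x_j-\bar x).
\]
The first term is deterministic, with squared norm at most $4v^2\le4v$. The second has mean zero, and vanishes if $M=2$. For $M\ge3$, the variance formula for sampling without replacement bounds its second moment by $\frac{(s-1)(M-s)}{s^2(M-2)}\le3v$.

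(ii) Let $w\in\R^S$ and $\alpha=\one^\top w$. Then $\|w\|^2\ge\alpha^2/s$, and
$\|w-u\|^2\ge\alpha^2/s-2\alpha/M+1/M\ge\alpha^2v$. With $z=v+\nu/s$ we get
\[
2q_\nu(\Sigma_0,w)\ge\alpha^2z+(\alpha-1)^2\ge\frac z{1+z}\ge\frac{\min\{1,z\}}2.\qedhere
\]
\end{proof}

The next proposition moves the maximum over $\Sigma$ inside the average over clients. The point is that $Z$ does not depend on $\Sigma$.

\begin{proposition}\label{pr:core}
Let $t\ge1$, $\nu\ge0$ and $\max\{\gamma_\nu(t),(MT)^{-1/2}\}\le\epsilon\le1/16$. There is a set $Z\subseteq V$ with $|Z|\le4\epsilon M$ such that, for every $m\notin Z$,
\[
\max_{\Sigma\in\cC}\E\,\sigma_\nu(\Sigma,S_m(Lt))^2\le65\epsilon^2 .
\]
\end{proposition}
\begin{proof}
Write $S_j=S_j(t)$.

\emph{Step 1: the set $Z$.} Let $|U|\le M/2$ and $\Sigma=\one_{V\setminus U}\one_{V\setminus U}^\top$. If $S\subseteq U$, then $\sigma_\nu(\Sigma,S)\ge|V\setminus U|/M\ge1/2$. Hence
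\begin{equation}\label{eq:trap}
\sum_{j\in V}\PP(S_j\subseteq U)\le2\epsilon M .
\end{equation}
Let $Z$ maximize
\[
f(U)=\sum_{j\in U}\Big(\PP(S_j\subseteq U)-\frac12\Big)\qquad\text{over }|U|\le M/2 .
\]
Since $f(Z)\ge f(\emptyset)=0$, (\ref{eq:trap}) gives $|Z|\le4\epsilon M\le M/4$. Let $A$ be disjoint from $Z$ with $|A|\le M/4$. Then $f(Z\cup A)\le f(Z)$, and the terms with $j\in Z$ cannot decrease when $A$ is added. Therefore
\begin{equation}\label{eq:expand}
\sum_{j\in A}\PP(S_j\subseteq Z\cup A)\le|A|/2 .
\end{equation}

\emph{Step 2: levels.} Now fix any $\Sigma\in\cC$ and define
\[
A_0=\{j\notin Z:\E\,\sigma_\nu(\Sigma,S_j)>4\epsilon\},\qquad
A_{r+1}=\{j\in A_r:\PP(S_j\subseteq Z\cup A_r)>3/4\}.
\]
Markov's inequality gives $|A_0|\le M/4$, and (\ref{eq:expand}) gives $|A_{r+1}|\le\frac23|A_r|$. So $A_{r_0}=\emptyset$ for $r_0=\lceil3\ln M\rceil$. The \emph{level} of $j\notin Z$ is the number of sets $A_r$ that contain $j$. It is at most $r_0$.

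If $j\in A_r\setminus A_{r+1}$, then with probability at least $1/4$ the set $S_j$ contains a client outside $Z\cup A_r$, which has a lower level. If $j$ has level $0$, then $\sigma_\nu(\Sigma,S_j)\le8\epsilon$ with probability at least $1/2$.

\emph{Step 3: a backward walk.} Split $(0,Lt]$ into $L$ blocks of length $t$ and reveal them from last to first. Start at $m\notin Z$. When the walk is at $j$ and the block $(a,a+t]$ is revealed, proceed as follows.
\begin{itemize}
\item If $j$ has positive level and $S_j(a,a+t]$ contains a client outside $Z$ of lower level, move to the first such client and count a success.
\item If $j$ has level $0$ and $\sigma_\nu(\Sigma,S_j(a,a+t])\le8\epsilon$, stay and count a success.
\item Otherwise stay.
\end{itemize}
The current client depends only on later blocks, so each block is a success with conditional probability at least $1/4$. The number $X$ of successes thus satisfies $\E\,2^{-X}\le(7/8)^L$, and
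\[
\PP(X\le r_0)\le2^{r_0}e^{-L/8}\le M^4(MKT)^{-5}\le\frac1{MT}.
\]
If $X>r_0$, some success occurs at level $0$. By Lemma~\ref{le:basic}(i), its set $S_j(a,a+t]$ lies in $S_m(Lt)$, so $\sigma_\nu(\Sigma,S_m(Lt))\le8\epsilon$. Hence $\E\,\sigma_\nu(\Sigma,S_m(Lt))^2\le64\epsilon^2+1/(MT)\le65\epsilon^2$.
\end{proof}

We next show that accurate surveys force flooding.

\begin{proposition}\label{pr:birthday}
In the setting of Proposition~\ref{pr:core}, suppose also that $\epsilon\le M^{-1/4}/90$. Then
\[
\PP\big(j\notin S_m(2L^2t)\big)\le\frac1{MT}\quad\text{for all }m,j\notin Z,\qquad\text{and}\qquad\beta(2L^2t)\le9\epsilon .
\]
\end{proposition}
\begin{proof}
Let $\delta=9\epsilon$, $S=S_m(Lt,2Lt]$ and $S'=\{l:j\in S_l(Lt)\}$. By Lemma~\ref{le:basic}(i), these sets are independent and have the laws of $S_m(Lt)$ and $S_j(Lt)$. If they intersect, then $j\in S_m(2Lt)$.

Proposition~\ref{pr:core} and Lemma~\ref{le:basic}(iii) give $w\in\R^S$ and $w'\in\R^{S'}$, functions of $S$ and $S'$ respectively, such that $a=w-u$ and $b=w'-u$ satisfy
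\[
\E\|a\|_\Sigma^2\le\delta^2,\qquad\E\|b\|_\Sigma^2\le\delta^2\qquad\text{for all }\Sigma\in\cC .
\]
By Lemma~\ref{le:basic}(iv), there are $d,d'\ge0$, each with sum at most $\delta^2$, such that $\E\,aa^\top\preceq\diag(d)$ and $\E\,bb^\top\preceq\diag(d')$. The deterministic set $U=\{l:d_l+d'_l\le4\delta^2/M\}$ has at least $M/2$ elements. Let $a_U,b_U$ be the restrictions to $U$. By independence,
\[
\E(a_U^\top b_U)^2=\tr\big(\E[a_Ua_U^\top]\,\E[b_Ub_U^\top]\big)\le\sum_{l\in U}d_ld'_l\le\frac{4\delta^4}M .
\]
Taking $\Sigma=\one_U\one_U^\top$ also gives $\E|\one_U^\top a|\le\delta$ and $\E|\one_U^\top b|\le\delta$.

If $S\cap S'=\emptyset$, then
\[
0=M\sum_{l\in U}w_lw'_l=M\,a_U^\top b_U+\one_U^\top a+\one_U^\top b+\frac{|U|}M ,
\]
so the absolute values of the first three terms on the right sum to at least $1/2$. By Markov's inequality and $\delta\le M^{-1/4}/10$,
\[
\PP(S\cap S'=\emptyset)\le4\delta^2\sqrt M+4\delta<\frac12 .
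\]
Repeating over $L$ disjoint intervals of length $2Lt$ gives failure probability at most $2^{-L}\le1/(MT)$. Finally, $\beta(2L^2t)\le2|Z|/M+1/(MT)\le9\epsilon$.
\end{proof}

The following bound converts weights into regret.

\begin{proposition}\label{pr:alg}
Run Algorithm~\ref{alg} with a valid rule. Let $\bar\rho(\tau)$ be the expected radius at scale $\tau$, averaged over clients. If $g$ is nonincreasing and $\min\{1,\bar\rho(\tau)\}\le g(\tau)$ for $1\le\tau<T$, then
\[
R_T\le C\Lambda^2\Big(1+\sum_{t=1}^{T-1}g(t)\Big).
\]
\end{proposition}
\begin{proof}
For the analysis, define $y_i^j$ by the formula in Algorithm~\ref{alg} for \emph{all} arms, active or not. These variables depend only on the uniform draws and the rewards $r_i^j(t)$, and not on the active sets. The algorithm uses $y_i^j$ only if $i\in\mathcal A'$, and then it is present in the record of $j$.

Fix a client, an arm $i$ and a stage $\tau$. In a trial, the $y_i^j$ are independent of each other and of $S$, with means $\mu_i^j$ and variances at most $K/\tau=\nu$. Let $x=(\mu_i^j)_j$, so that $xx^\top\in\cC$. Then
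\[
\E\Big[\Big(\sum_jw_jy_i^j-\mu_i\Big)^2\,\Big|\,S\Big]\le q_\nu(xx^\top,w).
\]
By (\ref{eq:valid}), the error exceeds $4\rho$ with probability at most $1/16$. The trials are independent. By Hoeffding's inequality, this happens in $L/4$ or more trials with probability at most $e^{-9L/128}\le(MKT)^{-2}$. Also, at most $L/4$ trials have a radius above four times the average radius. Outside the exceptional event, more than half of the estimates are therefore within $F$ of $\mu_i$, and so is the median.

By a union bound, with probability at least $1-1/T$ this holds for all clients, arms and completed stages. On that event, induction over the stages shows that a fixed optimal arm stays in every active set, and that every retained arm has $\Delta_i\le4F$. The average of $\E[4F]$ over clients is $64\bar\rho(\tau)$. All gaps are at most $2$, and stage $\tau$ lasts $L(L+1)\tau$ rounds. Thus
\[
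R_T\le2+2L(L+1)+\sum_{\tau=2^\ell<T}2L(L+1)\tau\min\{2,64\bar\rho(\tau)\}.
\]
The claim follows from $\tau g(\tau)\le2\sum_{\tau/2<t\le\tau}g(t)$.
\end{proof}

For the remaining arguments, the \emph{view} of $m$ after round $t$ consists of the arms pulled and the observations made at the client--round pairs $(j,r)$ with $1\le r\le n_{m,j}(t)$. If $(j,r)$ is in this view, then so is the view of $j$ after round $r-1$, by Lemma~\ref{le:basic}(i). By induction on $t$, once the graphs and all random seeds are fixed, $a_m^{t+1}$ is a function of the view of $m$ after round $t$.

\begin{proposition}\label{pr:lower}
For every graph process independent of the rewards, $R_T^*\ge c\Lambda^{-5/2}\bar\Gamma_T$.
\end{proposition}
\begin{proof}
We show that $R_T^*\ge c\Lambda^{-3/2}(t+1)\bar\gamma(t)$ for each $0\le t<T$. This suffices, since $\sum_{t=0}^{T-1}1/(t+1)\le\Lambda$.

\emph{Step 1: a scale.} Write $\bar\gamma=\bar\gamma(t)\ge(MT)^{-1/2}$ and let $\Sigma$ attain it. Let $\sigma=\sigma(\Sigma,n_m(t)/K)$ with $m$ uniform on $V$. Then $\bar\gamma=\E\sigma\le\bar\gamma/2+\int_{\bar\gamma/2}^1\PP(\sigma\ge\lambda)\,d\lambda$. Since $\ln(2/\bar\gamma)\le\Lambda$, some $\lambda>0$ satisfies
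\begin{equation}\label{eq:scale}
\lambda\,\PP(\sigma\ge\lambda)\ge\frac{\bar\gamma}{2\Lambda}.
\end{equation}

\emph{Step 2: the prior.} Let $s=\|u\|_\Sigma$. As $\sigma\le s$, we have $s\ge\lambda$. Put
\[
g=\Sigma u/s^2,\qquad\Omega=\Sigma-s^2gg^\top,\qquad\theta=\lambda/2 .
\]
Then $u^\top g=1$ and $\Omega u=0$, and $\Omega\succeq0$ by the Cauchy--Schwarz inequality. In particular $s^2g_j^2\le\Sigma_{jj}\le1$, so $\theta|g_j|\le1/2$.

Draw $z_1,\dots,z_K$ independently from $N(0,\Omega)$. Under $\PP_k$, for $k=0,\dots,K$, let $x_i=z_i+\theta g\,\one\{i=k\}$. Then $u^\top x_i=\theta\,\one\{i=k\}$ almost surely. A pull of arm $i$ by client $j$ generates $Y\sim N(x_{i,j},1)$ and pays
\[
\frac12+\frac{\mathrm{clip}(Y)}{2B}\in[0,1],\qquad B=\frac12+6\sqrt\Lambda,
\]
where $\mathrm{clip}$ is the projection onto $[-B,B]$. We let the client observe $Y$ itself, which can only help.

The global means are $\mu_i=\frac12+(u^\top x_i+e_i)/(2B)$, where $e_i$ is the clipping bias averaged over clients. For fixed $i$ and $j$, the marginal law of $Y$ under the prior is Gaussian, with mean in $[-\frac12,\frac12]$ and variance at most $2$. Hence
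\[
\E_k|e_i|\le\int_{6\sqrt\Lambda}^\infty2e^{-y^2/4}\,dy\le e^{-9\Lambda}.
\]
Under $\PP_k$ with $k\ge1$, every arm $a$ satisfies
\begin{equation}\label{eq:gap}
2B\,\Delta_a\ge\theta\,\one\{a\ne k\}-\sum_i|e_i| .
\end{equation}

\emph{Step 3: information.} For $n\in[0,\infty)^M$ define
\[
J(n)=\sup_w\Big\{2w^\top g-w^\top\Omega w-\sum_jw_j^2/n_j\Big\}.
\]
This function is nondecreasing. It is concave, because the expression in braces is jointly concave in $(w,n)$. If $w^\top g=1$, then $w^\top\Omega w=\|w-u\|_\Sigma^2$. By scaling, the expression in braces is at most $2\alpha-\alpha^2\sigma(\Sigma,n)^2$, where $\alpha=w^\top g$. So
\begin{equation}\label{eq:J}
J(n)\le\sigma(\Sigma,n)^{-2}.
\end{equation}

Suppose first that each client $j$ pulls arm $k$ a fixed number $n_j$ of times. The sample means are sufficient. On the support of $n$ they are Gaussian with covariance $\Omega+\diag(1/n_j)$, and their mean is $0$ under $\PP_0$ and $\theta g$ under $\PP_k$. The Kullback--Leibler divergence is therefore $\theta^2J(n)/2$.

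Given these observations, one more observation at client $j$ is Gaussian under both laws. The two variances are equal, and both the variance and the difference of the means depend only on $(n,j)$. By the chain rule, the conditional divergence is the constant $\theta^2(J(n+\one_{\{j\}})-J(n))/2$.

Now fix the graphs, the seeds, a client $m$ and a round $t'\le t+1$. List the view of $m$ after round $t'-1$ chronologically. Each arm in the list is a function of the earlier entries. The posterior of $(z_1,\dots,z_K)$ is therefore the same as under a fixed design, and it factorizes over arms. So a pull of an arm other than $k$ contributes no divergence, and a pull of $k$ contributes the increment above. Let $N_k\in\mathbb N^M$ count the pulls of arm $k$ in the view. The increments telescope, and the divergence between the laws of the view under $\PP_0$ and $\PP_k$ is
\[
D_k=\frac{\theta^2}2\,\E_0J(N_k).
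\]
Since $\sum_kN_k\le n_m(t)$, concavity, monotonicity and (\ref{eq:J}) give
\[
\frac1K\sum_{k=1}^KD_k\le\frac{\theta^2}2J\big(n_m(t)/K\big)\le\frac{\lambda^2}{8\sigma^2}.
\]
If $\sigma\ge\lambda$, the inequalities of Pinsker and Jensen yield
\[
\frac1K\sum_{k=1}^K\PP_k(a_m^{t'}=k)\le\frac1K+\frac14\le\frac34 .
\]

\emph{Step 4: regret.} Average over $k$, $m$, the graphs and the seeds. By (\ref{eq:scale}) and (\ref{eq:gap}), the expected regret in each of the first $t+1$ rounds is at least
\[
\frac1{2B}\Big(\frac\theta4\,\PP(\sigma\ge\lambda)-Ke^{-9\Lambda}\Big)
\ge\frac1{2B}\Big(\frac{\bar\gamma}{16\Lambda}-e^{-8\Lambda}\Big)\ge\frac{\bar\gamma}{64B\Lambda}.
\]
The last step uses $\bar\gamma\ge e^{-\Lambda/2}$ and $\Lambda>2$. Later rounds contribute nonnegative regret, and the worst instance is at least as bad as the prior average.
\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
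The lower bound follows from Proposition~\ref{pr:lower} and $\bar\Gamma_T\ge\Gamma_T$.

For the upper bound, let $\tau<T$. By Lemma~\ref{le:basic}(iii), the calibrated radius of client $m$ satisfies
\[
\rho^2=\max_{\Sigma\in\cC}\E\,\sigma_{K/\tau}(\Sigma,S_m(L\tau))^2\le1 .
\]
If $\gamma(\tau)\le1/16$, apply Proposition~\ref{pr:core} with $\epsilon=\gamma(\tau)$, which (\ref{eq:basic}) permits. It gives $\bar\rho(\tau)\le9\epsilon+|Z|/M\le13\gamma(\tau)$. Otherwise $\bar\rho(\tau)\le1\le16\gamma(\tau)$. Proposition~\ref{pr:alg} with $g=16\gamma$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:unknown}}]
(a) For $0\le t<T$ we have
\[
\beta(2L^2t)\le90M^{1/4}\gamma(t).
\]
This is trivial if the right side is at least $1$, and otherwise it follows from Proposition~\ref{pr:birthday} with $\epsilon=\gamma(t)$. As $\beta$ is nonincreasing,
\[
\sum_{t=0}^{T-1}\beta(t)\le2L^2\sum_{t=0}^{T-1}\beta(2L^2t)\le180L^2M^{1/4}\,\Gamma_T .
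\]
Census weights have $\bar\rho(\tau)=\beta(L\tau)+\sqrt{K/(M\tau)}$. By (\ref{eq:basic}), Proposition~\ref{pr:alg} applies with $g=\beta+\sqrt2\,\gamma$. This gives the first bound, and Theorem~\ref{th:main} gives the second.

(b) Let $h=\lfloor M/4\rfloor\ge M/5$ and $\pi=\sqrt M/(20T)$. For $H\subseteq V$ with $|H|=h$, define a law $P_H$ as follows. With probability $1-\pi$ the graph is empty. Otherwise it is a star whose center is $j$ with probability
\[
p_j=\frac1{2h}\quad(j\in H),\qquad p_j=\frac1{2(M-h)}\quad(j\notin H).
\]

\emph{Known law.} Suppose that $N\ge1$ stars occur in the first $t$ rounds, with centers $c_1,\dots,c_N$. Take
\[
w=\frac1N\sum_{l=1}^N\frac{\one_{\{c_l\}}}{Mp_{c_l}}\in\R^{S_m(t)} .
\]
Given $N$, this is an average of i.i.d.\ vectors with mean $u$. Since $p_j\ge1/(2M)$, we get $\E[\|w-u\|_\Sigma^2\mid N]\le2/N$ for all $\Sigma\in\cC$. The case $\Sigma=I$ gives $\E[\|w\|^2\mid N]\le1/M+2/N$. So for $t\ge K$,
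\[
\E\big[\sigma_{K/t}(\Sigma,S_m(t))^2\mid N\big]\le\frac8{N+1}+\frac1M ,
\]
which also holds for $N=0$. Since $N$ is binomial, $\E[1/(N+1)]\le1/(\pi(t+1))$. Thus
\[
\Gamma_T\le K+2\sqrt{8T/\pi}+T/\sqrt M\le28\,TM^{-1/4},
\]
and Theorem~\ref{th:main} bounds $R_T^*(P_H)$ for every $H$.

\emph{Unknown law.} Draw $H$ and $\xi\in\{1,2\}$ uniformly and independently. A client of \emph{type} $i$ gets reward $1$ from arm $i$ and $0$ from all other arms. Clients outside $H$ have type $\xi$, and clients in $H$ have type $3-\xi$. Arm $\xi$ is optimal and all other gaps are at least $1/2$.

Fix a client $m$ and a round. Condition on the seeds and on the times of the earlier stars, which are independent of $(H,\xi)$. By Markov's inequality, the number $N$ of these stars is at most $\sqrt M/5$ with probability at least $3/4$. Assume this, so that $N(N+1)\le h$. Then $m,c_1,\dots,c_N$ are distinct with probability at least $1-N(N+1)/(4h)\ge3/4$. In that case, by Lemma~\ref{le:basic}(v), the action of $m$ is a function of $c_1,\dots,c_N$ and the types of these $N+1$ clients.

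Fix such an observation. Given $\xi$, it determines which of these clients lie in $H$. Say that $a$ centers lie in $H$ and $b=N-a$ do not, and let $\alpha=\one\{m\in H\}$. With $(x)_k$ the falling factorial, the probability of the observation given $\xi$ is
\[
\frac{(h)_{a+\alpha}\,(M-h)_{b+1-\alpha}}{(M)_{N+1}}\cdot\frac1{(2h)^a\,(2(M-h))^b}
=\frac{2^{-N}}{(M)_{N+1}}\,h^\alpha(M-h)^{1-\alpha}\,Q,
\]
where $1\ge Q\ge1-N(N+1)/(2h)\ge1/2$. The factor $h^\alpha(M-h)^{1-\alpha}Q$ lies in $[M/10,M]$ for both values of $\xi$. Each value therefore has posterior probability at least $1/11$. The expected regret in this round is at least $\frac34\cdot\frac34\cdot\frac1{11}\cdot\frac12>\frac1{40}$. Hence some pair $(H,\xi)$ has $R_T\ge T/40$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sym}}]
(a) By symmetry, $S_m(t)\setminus\{m\}$ is uniform given its size. Lemma~\ref{le:sym} and $\sigma_\nu\le1$ then give both bounds on $\gamma(t)$. Lemma~\ref{le:sym}(i) also shows that poll weights are valid, since their radius depends only on $|S|$. By Lemma~\ref{le:sym}(ii), this radius is at most
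\[
2\sqrt7\,\sigma_{K/\tau}(\Sigma_0,S_m(L\tau))\le6\,\sigma_{K/\tau}(\Sigma_0,S_m(\tau)).
\]
So Proposition~\ref{pr:alg} applies with $g=6\gamma$.

(b) For the upper bound it suffices to show $\Gamma_T\le C\Lambda\Psi$. Since $\Gamma_T\le T$, we may assume $T\ge8100$. In a connected graph, every nonempty proper subset of $V$ has an outside neighbor. Hence $s_t\ge\min\{t+1,M\}$, and Lemma~\ref{le:sym}(i) gives
\begin{equation}\label{eq:conn}
\gamma_0(t)\le\sqrt{7/t},\qquad\gamma(t)\le\sqrt{7/t}+\sqrt K/t+\sqrt{K/(Mt)} .
\end{equation}
Apply Proposition~\ref{pr:birthday} with $\nu=0$, $\epsilon=M^{-1/4}/90$ and $t_0=\lceil7/\epsilon^2\rceil$. At least two clients lie outside $Z$. By symmetry, the conclusion holds for all pairs of clients. So $\beta(t)\le1/(MT)$ for $t\ge t_1=2L^2t_0$, and $t_1\le C\Lambda^2\sqrt M$. Summing (\ref{eq:conn}) for $t<t_1$ and (\ref{eq:basic}) for $t\ge t_1$ gives $\Gamma_T\le C\Lambda\Psi$.

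For the random star, (\ref{eq:basic}) and $K\le M$ give $\Gamma_T\ge\sqrt{KT/M}$. Let $2\le n\le\sqrt M$. Client $1$ and the first $n-1$ centers are distinct with probability at least $1-n^2/(2M)\ge1/2$, and then $s_{n-1}=n\le M/2$. By part (a) and the monotonicity of $\gamma$,
\[
\Gamma_T\ge n\,\gamma(n-1)\ge\frac n4\min\Big\{1,\sqrt{\frac1{2n}+\frac K{n^2}}\Big\}.
\]
This also holds for $n=1$, since $\gamma(0)=1$. The choices $n=\lfloor\sqrt M\rfloor$ and $n=\lfloor\sqrt K\rfloor$ give $\Gamma_T\ge cM^{1/4}$ and $\Gamma_T\ge c\sqrt K$. Theorem~\ref{th:main} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:process}}]
The lower bound is Proposition~\ref{pr:lower}.

\emph{Reduction to a prior.} Each client replaces its reward $r$ by a Bernoulli variable with mean $r$, so we may assume Bernoulli rewards. By flooding, each client knows its view. There are finitely many deterministic policies that map views to arms, and a shared seed implements any mixture of them. By the minimax theorem, it suffices to give, for each finitely supported prior on the means, a randomized policy whose average regret is at most $4\sqrt K\,\bar\Gamma_T$.

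Fix such a prior, and let $i^*$ be the optimal arm, with ties broken by a fixed rule. At the pair $v=(j,r)$, client $j$ pulls arm $k$ with the probability $p_v(k)$ that $i^*=k$ under the posterior given its view. This posterior is proportional to the prior times the Bernoulli likelihoods in the view. It is unchanged by conditioning on the graphs, which we do from now on. Write $a_v$ and $r_v$ for the arm and the reward at $v$.

\emph{A comparison estimator.} Let $x_k=(\mu_k^j)_j$ and $\Sigma=\frac1K\sum_k\E[x_kx_k^\top]\in\cC$. Fix $m$ and $t$. Put $A=a_m^{t+1}$ and $n=n_m(t)$, and let $w$ attain $\sigma(\Sigma,n/K)$. For $v=(j,r)$ in the view of $m$ after round $t$, let $c_v=w_j/n_j$. With $Q=K\sum_vc_v^2$ we have $\sigma(\Sigma,n/K)^2=\|w-u\|_\Sigma^2+Q$. Summing over the pairs in the view with $p_v(k)>0$, define
\begin{gather*}
U(k)=\sum_vc_v\frac{\one\{a_v=k\}\,r_v}{p_v(k)},\qquad
N(k)=\sum_{v=(j,r)}c_v\Big(\frac{\one\{a_v=k\}\,r_v}{p_v(k)}-\mu_k^j\Big),\\
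W(k)=\sum_vc_v^2\Big(\frac{\one\{a_v=k\}}{p_v(k)^2}+\frac1{p_v(k)}+1\Big).
\end{gather*}
The quantities $U$, $W$ and $p_v$ are functions of the view, and $A$ and $i^*$ have the same law given the view. Hence $\E\,U(A)=\E\,U(i^*)$ and $\E\,W(A)=\E\,W(i^*)$. Almost surely $p_v(i^*)>0$ for all $v$, so the same is true of $A$. Thus $U(k)=w^\top x_k+N(k)$ for $k\in\{A,i^*\}$.

Given the view on which the pull at $v$ is based, $a_v$ and $i^*$ are independent with law $p_v$. So the first two terms in the parentheses of $W(i^*)$ each have mean at most $K$, and
\[
\E\,W(i^*)\le(2K+1)\sum_vc_v^2\le\tfrac52Q .
\]

\emph{The noise.} Given the means, the summands $D_v$ of $N(k)$, in chronological order, are martingale differences. Moreover, $D_v^2+\E[D_v^2\mid\text{past}]$ is at most the corresponding summand of $W(k)$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$, therefore gives
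\[
\E\exp\big(\lambda N(k)-\lambda^2W(k)/2\big)\le1\qquad\text{for all }\lambda\in\R .
\]
Summing over $k$ and applying Jensen's inequality, any random arm $I$ satisfies $\lambda\E N(I)\le\ln K+\lambda^2\E W(I)/2$. Optimizing over $\lambda$ of either sign gives $|\E N(I)|\le\sqrt{5Q\ln K}\le\sqrt{2KQ}$ for $I\in\{A,i^*\}$.

\emph{Conclusion.} The choice of $\Sigma$ gives $\E\max_k|(w-u)^\top x_k|\le\sqrt K\,\|w-u\|_\Sigma$. Therefore
\[
\E\,\Delta_A=\E[\mu_{i^*}-U(i^*)]+\E[U(A)-\mu_A]
\le2\sqrt K\big(\|w-u\|_\Sigma+\sqrt{2Q}\big)\le4\sqrt K\,\sigma(\Sigma,n/K).
\]
The matrix $\Sigma$ does not depend on $m$, $t$ or the graphs. Averaging over the graphs and the clients, and summing over $0\le t<T$, bounds the average regret by $4\sqrt K\,\bar\Gamma_T$.
\end{proof}

\end{document}
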